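# Nearly quadratic Gaussian process prediction from a precomputed basis and polylogarithmically more data

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-dimensional approximations of Gaussian process (GP) regression solve a dense linear system for each data set, and at low noise this system can be as large as the data. We show that the expensive step can be done once, from unlabelled inputs, for every prior of finite average variance, every input distribution and every positive noise level. After a preprocessing of cost $\tilde O(n^3)$, each new i.i.d. data set of size $\tilde O(n)$ is fitted in $\tilde O(n^2)$ exact arithmetic operations and covariance evaluations. With high probability, the mean squared error at every input is at most $1+\delta$ times the average error of exact GP regression on $n$ examples. Here $\tilde O$ hides powers of $1/\delta$ and logarithmic factors, and the signal-to-noise ratio enters only through its logarithm. The proof rests on a theorem that reduces certain random covariance matrices to blocks of logarithmic size.

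## 1 Introduction

Exact GP prediction from $n$ examples takes $O(n^3)$ operations. Ferrari Trecate, Williams and Opper (1999) studied cheaper predictors built on $m$ basis functions that are computed beforehand from the prior and the input density. Their predictors cost $O(n^2m)$, $O(nm^2)$ and, with a fixed diagonal gain, $O(nm)$. For a stationary prior, their error bound for the last one essentially adds the whole prior variance to the noise. This leaves a basic question. Can the accuracy of the exact predictor be had at about the cost of the cheapest one, whatever the prior and the noise?

Much is now known in terms of the effective dimension $d$ of the data. About $d$ well-chosen centres suffice for the standard risk bounds (El Alaoui and Mahoney, 2015; Musco and Musco, 2017). The resulting equations can be solved by iterations of cost $O(nm)$ after a factorization of cost $O(m^3)$ (Rudi et al., 2017, 2018). Dereziński and Sidford (2025) solve a positive definite system with $d$ outlying eigenvalues in time $\tilde O(n^2+d^\omega)$, where $\omega$ is the exponent of matrix multiplication. At low noise $d$ can be of order $n$, and these bounds then give no gain over a direct solution.

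One would like to factorize one matrix and reuse it for all data sets. This is easy when the leverage of every input is small, because the empirical second-moment matrix then concentrates (Cohen et al., 2013; Hsu et al., 2014). If $C(x,x)\le\rho\sigma^2$, that argument needs about $\rho\, n\log n$ examples to compete with the GP on $n$. The dependence on the signal-to-noise ratio $\rho$ reflects a real difficulty. At low noise a few inputs can happen to be nearly linearly dependent. The exact predictor then cancels their large common part and reads off a weak signal, and different data sets contain different coincidences.

We prove three results.

1. Assume i.i.d. inputs, positive noise and finite average prior variance. After one preprocessing of cost $\tilde O(n^3)$, a predictor in a fixed basis, trained on $\tilde O(n)$ examples, has with high probability at most $1+\delta$ times the average error of the GP on $n$ examples, at every input. Its expected cost is $\tilde O(n(1+d_n))$, where $d_n\le n$ is the mean effective dimension (Theorem 12). The ratio $\rho$ enters only through $\log\rho$, and nothing is assumed about eigenvalues, eigenfunctions or leverages.

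2. Suppose that small groups of correlated inputs carry little information, on average, about each fixed linear functional. Then with high probability the covariance matrix of a random sample is spectrally close to a block-diagonal one with blocks of logarithmic size (Theorem 7). Results on random subdictionaries (Tropp, 2008) give blocks of size one, under an incoherence assumption that we do not make.

3. For methods that inflate the noise until a fixed preconditioner applies, and that use $n\,\mathrm{polylog}(n)$ examples, blocks of size $\Omega(\log n/\log\log n)$ are necessary (Proposition 14). Reweighting single examples is therefore not enough.

## 2 Problem statement

We observe $t_i=f(x_i)+e_i$. The inputs are i.i.d. with law $p$, the noise is i.i.d. $N(0,\sigma^2)$ with $\sigma^2>0$, and $f$ is a zero-mean GP with covariance $C$. All three are independent. We write $C(x,y)=\langle\psi(x),\psi(y)\rangle$, with $\psi$ a measurable map into a separable Hilbert space. Thus $f(x)=\langle w,\psi(x)\rangle$, where $w$ has independent standard normal coordinates. We assume that
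$$\int C(x,x)\,dp(x)\le\rho\sigma^2$$
for a known $\rho\ge1$. The algorithms access $C$ only through its values and $p$ only through samples. Evaluations of $C$, random draws and exact real operations, including square roots, have unit cost.

Let $T$ be a finite set of inputs, in which repeated values count as distinct elements. Let $\Psi_T$ be the operator with rows $\psi(x)'$, $x\in T$, where a prime denotes the adjoint. Put
$$K_T=\Psi_T\Psi_T',\qquad G_T=(I+\sigma^{-2}\Psi_T'\Psi_T)^{-1},\qquad d(T)=\mathrm{Tr}\,[K_T(K_T+\sigma^2I)^{-1}].$$
For a sample $\bar x$ of size $n$, let $\bar G_n=\mathbb E\,G_{\bar x}$ and $d_n=\mathbb E\,d(\bar x)$. If $\lambda_i$ are the eigenvalues of $C$ under $p$, Jensen's inequality gives
$$d_n\le\min\Big\{n,\ \sum_i\frac{\lambda_i}{\lambda_i+\sigma^2/n}\Big\}.$$
The sum is a soft count of the eigenvalues above $\sigma^2/n$, the threshold proposed by Ferrari Trecate et al. (1999) for choosing $m$.

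**Definition 1** *Let $Z$ be a set of $m$ centres, $F$ an $m\times m$ matrix and $\Sigma$ a positive definite block-diagonal matrix indexed by the examples in use. Put $\Phi_{iz}=C(x_i,z)$. The blocked predictor is $s(x)=\sum_{z\in Z}\alpha_zC(x,z)$, where $\alpha$ results from $k$ steps of*
$$\alpha\leftarrow\alpha+F\big[\Phi'\Sigma^{-1}(t-\Phi\alpha)-K_Z\alpha\big],\tag{1}$$
*starting at $\alpha=0$.*

Here $Z$ and $F$ will be fixed before the data arrive, and $\Sigma$ will not depend on the labels. Block-diagonal noise is familiar from partially independent approximations (Snelson and Ghahramani, 2007). Our $F$ has the form of the preconditioner of Rudi et al. (2017), with block weights.

**Definition 2** *The error of a predictor $s$ at $x$ is $\mathcal E_s(x)=\mathbb E_{f,t}[(f(x)-s(x))^2]$, with the training inputs and all random choices held fixed. Its generalization error is $E_s^g=\sigma^2+\mathbb E\int\mathcal E_s\,dp$. The average error at $x$ of the exact GP predictor $\hat f$ on $n$ examples is $v_n(x)=\langle\psi(x),\bar G_n\psi(x)\rangle$.*

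Fix $n\ge1$, an accuracy $\delta\in(0,1]$ and a failure probability $\eta\in(0,1]$. With $c_0$ a large absolute constant, set
$$k=\Big\lceil c_0\log\frac{2n\rho}{\delta\eta}\Big\rceil,\qquad \epsilon=\frac{\delta}{400k},\qquad\theta=\frac\epsilon k,\qquad\gamma=\frac{\epsilon\theta^2}{k^2},$$
$$L=\frac{10}\gamma,\qquad B=\Big\lceil\frac{Lk}{\epsilon^2}\Big\rceil,\qquad N=4nkB=O(nk^{11}\delta^{-5}).\tag{2}$$
The symbol $\tilde O$ hides fixed powers of $k/\delta$. A quantity is *negligible* if it is at most $(\rho N)^c2^{-k/c}$ for an absolute constant $c$ that does not depend on $c_0$. We choose $c_0$ so that each negligible quantity below is less than $\eta N^{-4}$.

A *batch* $X$ consists of a Poisson$(2n)$ number of i.i.d. inputs. Since $d(\cdot)$ is increasing and subadditive, $\mathbb E\,d(X)\le3d_n$. We write $\pm U\preceq V$ for $-V\preceq U\preceq V$ in the semidefinite order.

## 3 Block structure of quiet models

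A *model* is a pair $(A,\mu)$, where $A\succeq I$ is a bounded operator and $\mu\ge\sigma^2$. It describes a GP with prior precision $A$ and noise variance $\mu$. For a set of inputs $T$, define
$$H_T=\mu I+\Psi_TA^{-1}\Psi_T',\qquad J_T=\Psi_T'H_T^{-1}\Psi_T,\qquad Q_T=A^{-1/2}\Psi_T'H_T^{-1/2},$$
$$P_T=Q_TQ_T'=A^{-1/2}J_TA^{-1/2}=I-A^{1/2}(A+\mu^{-1}\Psi_T'\Psi_T)^{-1}A^{1/2}.\tag{3}$$
Thus $P_T$ is the fraction of the prior covariance removed by observing $T$. It increases with $T$, and satisfies $0\preceq P_T\preceq I$ and $\mathrm{Tr}\,P_T\le d(T)\le|T|$.

The *coupling* of two sets is
$$\kappa(T,S)=\|Q_T'Q_S\|_F=(\mathrm{Tr}\,P_TP_S)^{1/2}.$$
It increases with each argument. For disjoint sets, $Q_T'Q_S$ is the off-diagonal block of $H_{T\cup S}$ after the diagonal blocks have been normalized to the identity.

Suppose that $T$ is partitioned into at most $k$ sets $S_i$ with pairwise couplings at most $a<1/k$. Then $H_T\succeq(1-ka)\,\mathrm{diag}(H_{S_i})$, and so
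$$(1-ka)J_T\preceq\sum_iJ_{S_i}.\tag{4}$$

**Definition 3** *Clusters are defined recursively. A single input is a cluster, and so is the union of two disjoint clusters with coupling at least $\theta$. A set is small if it has at most $k$ elements. For a batch $X$, put*
$$W^{(i)}=\mathbb E\sum_{T\subset X\text{ cluster},\ |T|\le i}J_T,\qquad W=W^{(k)}.$$
*The model is quiet if $W\preceq\gamma A$. A set $T\subset X$ is $i$-isolated if $\kappa(T,S)<\theta$ for every cluster $S\subset X\setminus T$ with $|S|\le i$. It is isolated if it is $k$-isolated.*

Starting from singletons and merging while possible, we can partition any set into clusters with pairwise couplings below $\theta$.

Three lemmas prepare the structure theorem. The first is a standard matrix Chernoff bound, made dimension-free by the device of Hsu et al. (2012).

**Lemma 4** *Let $Y_i$ be finitely many independent random operators with $0\preceq Y_i\preceq bI$, and suppose that $\bar Y=\sum_i\mathbb EY_i$ has finite trace. For $0<a\le1$,*
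$$\pm\Big(\sum_iY_i-\bar Y\Big)\preceq a\bar Y+\frac{bk}{a}I$$
*except with probability at most $4e^{-k}\,\mathrm{Tr}\,\bar Y/b$.*

**Proof.** By scaling and by compression to increasing subspaces, we may assume $b=1$ and finite dimension. For independent bounded symmetric matrices $X_i$, Lieb's theorem gives $\mathbb E\,\mathrm{Tr}\exp(\sum_i X_i-\sum_i\log\mathbb Ee^{X_i})\le\mathrm{Tr}\,I$ (Tropp, 2015, Chapter 3). Take $X_i=\pm aY_i$, so that $\log\mathbb Ee^{X_i}\preceq(\pm a+a^2)\mathbb EY_i$. Then $V=\pm a(\sum_i Y_i-\bar Y)-a^2\bar Y$ satisfies $\mathbb E\,\mathrm{Tr}(e^V-I-V)\le\mathrm{Tr}\,\bar Y$. The trace on the left is nonnegative, and exceeds $e^k/2$ if $V$ has an eigenvalue above $k$. Apply Markov's inequality for each sign. □

We also use the Mecke formula (Last and Penrose, 2017, Chapter 4). For $g\ge0$,
$$\mathbb E\sum_{T\subset X,\,|T|=i}g(T,X\setminus T)=\frac{(2n)^i}{i!}\int\mathbb E\,g(T,X)\,dp^i(T).\tag{5}$$

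**Lemma 5** *Let $0\le i\le k$.*

*(a) If $T$ is $i$-isolated, then two disjoint clusters of size at most $i$ with coupling at least $\theta$ lie both inside $T$ or both outside $T$. In particular, distinct $i$-isolated clusters of size at most $i+1$ are disjoint.*

*(b) If $W^{(i)}\preceq\gamma A$, a fixed small set $T$ is $i$-isolated in $T\cup X$ with probability at least $1-\epsilon/k$.*

*(c) In a quiet model, a batch contains on average at most $4n$ small clusters.*

**Proof.** (a) Take a violating pair of least total size. Neither member has points on both sides of $T$, since its own two parts would then form a smaller violating pair. So one member lies inside $T$ and the other, $S$, outside. Monotonicity gives $\kappa(T,S)\ge\theta$, a contradiction. Consequently a cluster of size at most $i+1$ that meets $T$ is contained in $T$, which proves the second claim.

(b) The mean of $\sum_S\kappa(T,S)^2$ over clusters $S\subset X$ of size at most $i$ is $\mathrm{Tr}\,[P_TA^{-1/2}W^{(i)}A^{-1/2}]\le k\gamma$. Now use Markov's inequality and $k\gamma/\theta^2=\epsilon/k$.

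(c) By (a), there are at most $|X|$ isolated small clusters. By (b) and (5), their mean number is at least half the mean number of all small clusters. □

**Lemma 6** *In a quiet model the following holds except with negligible probability. For every family of disjoint small clusters $T\subset X$ with pairwise couplings at most $3\theta$, the union $S$ of the family satisfies*
$$\pm\big(H_S-\mathrm{diag}(H_T)\big)\preceq32\epsilon\,\mathrm{diag}(H_T).\tag{6}$$

**Proof.** *Reduction to a finite population.* Draw a pool of $\ell$ i.i.d. inputs, and select each by a coin with success probability $2n/\ell$. As $\ell\to\infty$, the selected set converges to a batch in total variation. A small cluster $T$ of the pool is selected with probability $q_T=(2n/\ell)^{|T|}$.

The sums $\sum_T q_TP_T$ and $\sum_T q_T$ are finite combinations of U-statistics with kernels bounded in Hilbert–Schmidt norm. They converge in probability to $A^{-1/2}WA^{-1/2}$ and to the mean number of small clusters. It is therefore enough to prove a uniform bound for a fixed pool with
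$$\sum_Tq_TP_T\preceq2\gamma I,\qquad\sum_Tq_T\le5n.$$
For every small $T$ we then have
$$\sum_Uq_U\,\kappa(T,U)^2\le2k\gamma\le\theta^2.\tag{7}$$

Index a block matrix $M$ by the small clusters of the pool. Set $M_{TU}=Q_T'Q_U$ if $\kappa(T,U)\le3\theta$, and $M_{TU}=0$ otherwise. For a family $\mathcal F$ of clusters, let $\nu(\mathcal F)$ be the norm of $M_{\mathcal F\mathcal F}$ with its diagonal blocks set to zero. This increases with $\mathcal F$. We must bound the probability that some disjoint family of selected clusters has $\nu>32\epsilon$.

*Reduction to independent clusters.* We use the splitting argument behind the inequality of van den Berg and Kesten (1985). Replace the coin of one input by independent copies, one for each cluster containing it, and fix all other coins. A disjoint family uses this input at most once. So either the event does not depend on the copies, or it occurs exactly when at least one of a certain nonempty set of copies succeeds. In both cases the replacement does not lower its probability.

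After all coins have been replaced, the selected clusters form a family $\mathcal R$ that contains each $T$ independently with probability $q_T$. It remains to bound $\nu(\mathcal R)$.

*The decoupled matrix.* This step follows the method of Rudelson and Vershynin (2007) and Tropp (2008). The matrix $[\sqrt{q_Tq_U}\,Q_T'Q_U]$ has norm $\|\sum_T q_TP_T\|\le2\gamma$. By the Schur test and (7), its part with $\kappa>3\theta$ has norm at most
$$\max_T\sum_Uq_U\,\kappa(T,U)^2/(3\theta)\le\theta/3.$$
Hence $[\sqrt{q_Tq_U}\,M_{TU}]$ has norm at most $\theta$.

Let $\mathcal R^*$ be an independent copy of $\mathcal R$. We apply Lemma 4 three times with $a=1$.

1. The block rows $r_T=[\sqrt{q_U}M_{TU}]_U$ have $\|r_T\|_F^2\le\theta^2$, and $\|\sum_T q_Tr_T'r_T\|\le\theta^2$. So $\|\sum_{T\in\mathcal R}r_T'r_T\|\le2k\theta^2$, except with probability $20ne^{-k}$.

2. For the block column $c_U=[M_{TU}]_{T\in\mathcal R}$, the quantity $\|c_U\|_F^2$ is a sum of independent terms bounded by $9\theta^2$, with mean at most $\theta^2$. It exceeds $10k\theta^2$ with probability at most $4e^{-k}$. So $\mathcal R^*$ contains no such large column, except with probability $20ne^{-k}$.

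3. Condition on an $\mathcal R$ satisfying the bound in 1, and sum $c_Uc_U'$ over the columns $U\in\mathcal R^*$ that are not large. The mean is dominated by $\sum_U q_Uc_Uc_U'$, whose norm equals the norm in 1. So the sum has norm at most $4k\theta^2+10k^2\theta^2\le16\epsilon^2$, except with probability $20ne^{-k}$.

Thus $\nu^*=\|M_{\mathcal R\mathcal R^*}\|$ exceeds $4\epsilon$ with probability at most $60ne^{-k}$. Also $\mathbb E(\nu^*)^2\le5n\theta^2$ by (7).

*Decoupling.* Colour the clusters red or blue at random. The off-diagonal part of $M_{\mathcal R\mathcal R}$ is four times the average of its red–blue part. For a fixed colouring, this part has the law of a submatrix of $M_{\mathcal R\mathcal R^*}$. The Jensen and Cauchy–Schwarz inequalities give
$$\mathbb E\,(\nu(\mathcal R)/4-4\epsilon)_+\le\mathbb E\,(\nu^*-4\epsilon)_+\le(300n^2\theta^2e^{-k})^{1/2}.$$
By Markov's inequality, $\nu(\mathcal R)>32\epsilon$ has negligible probability. □

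**Theorem 7** *Let $(A,\mu)$ be quiet.*

*(a) Except with negligible probability, an i.i.d. sample $S$ of Poisson$(n)$ size has a partition into sets $T$ of size at most $k/2$ for which (6) holds.*

*(b) If $\mu=\sigma^2$, then $\bar G_n\succeq(1-\epsilon)A^{-1}$.*

**Proof.** (a) Obtain $S$ by keeping each point of a batch with probability $1/2$. By Lemma 5(c), the mean number of clusters in $S$ with size in $(k/2,k]$ is at most $4n2^{-k/2}$. Suppose there are none. A merger at most doubles the larger size, so every cluster in $S$ has size at most $k/2$. (This observation comes from bootstrap percolation; see Aizenman and Lebowitz, 1988.) Partition $S$ into clusters with couplings below $\theta$ and apply Lemma 6.

(b) On the event in (a), $P_S\preceq2\sum_TP_T$. Hence $\|\mathbb EP_S\|$ is at most $2\gamma$ plus a negligible term. Since $|S|\ge n$ with probability at least $1/2$, monotonicity gives $\mathbb EP_{\bar x}\preceq2\,\mathbb EP_S\preceq\epsilon I$. By $A\succeq I$ and (3),
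$$G_{\bar x}\succeq(A+\sigma^{-2}\Psi_{\bar x}'\Psi_{\bar x})^{-1}=A^{-1/2}(I-P_{\bar x})A^{-1/2}.$$
Take expectations. □

So a quiet model at the true noise level gives a lower bound on the error of the exact predictor. We now construct one whose covariance $A^{-1}$ can be attained cheaply.

## 4 Choosing the basis

We start from a very large noise level and halve it $k$ times, absorbing information into the prior at each step. Chains of decreasing regularization were used by Kapralov et al. (2014) and Rudi et al. (2018). Here the clusters change along the chain, and the next lemma shows that this costs only a factor close to one.

**Lemma 8** *Suppose that $(A,\mu)$ satisfies $W\preceq\gamma A/5$. Let $(\tilde A,\tilde\mu)$ be a model with $A\preceq\tilde A\preceq rA$ and $\tilde\mu\ge\mu/r$, where $r\le4$. Then $\tilde W\preceq r(1-\epsilon)^{-2}W$.*

**Proof.** We prove the bound for $\tilde W^{(i)}$ by induction, starting from $\tilde W^{(0)}=0$. If it holds for some $i<k$, then $\tilde W^{(i)}\preceq\gamma\tilde A$. Lemma 5(b) and (5) give
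$$(1-\epsilon)\tilde W^{(i+1)}\preceq\mathbb E\sum_T\tilde J_T,$$
where $T$ runs over the $i$-isolated clusters of the second model with $|T|\le i+1$. These are disjoint by Lemma 5(a).

Partition each such $T$ into clusters $S$ of the first model with couplings below $\theta$. Since $\tilde H_T\succeq H_T/r$, inequality (4) gives $(1-\epsilon)\tilde J_T\preceq r\sum_SJ_S$. All the sets $S$ so obtained are distinct small clusters, so the mean of the total of their $J_S$ is at most $W$. □

Put $\mu_i=2^{k-i}\sigma^2$. A *chain* is a sequence of models $(A_i,\mu_i)$, $0\le i\le j$, with
$$A_0=I,\qquad A_{i-1}\preceq A_i\preceq4A_{i-1},\qquad LW_i\preceq2A_i.\tag{8}$$
The last condition says that $W_i\preceq\gamma A_i/5$, so all these models are quiet.

We also require $A_i=I+\Psi_{Z_i}'R_i^{-1}\Psi_{Z_i}$, where $R_i$ is positive definite, $|Z_i|\le m\le N$, and $(R_i+K_{Z_i})^{-1}$ is stored. Then
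$$A_i^{-1}=I-\Psi_{Z_i}'(R_i+K_{Z_i})^{-1}\Psi_{Z_i},$$
so in any model of the chain, multiplying a vector by $H_U$ costs $O((|U|+m)^2)$. Forming $H_U$ itself would cost too much. We estimate it by random probing, as in diagonal estimation (Bekas et al., 2007).

**Lemma 9** *Let $|U|\le N$ and $\xi=\theta^2/10$. Suppose we know a block-diagonal $D$, with small blocks, such that $D/8\preceq H_U\preceq2D$. In $\tilde O((|U|+m)^2)$ operations we can compute a symmetric $\hat H$ such that, except with negligible probability,*
$$\pm(\hat H_T-H_T)\preceq\xi H_T\quad\text{for all }T\subset U\text{ with }|T|\le2k.$$
*On this event, the coupling $\hat\kappa$ of two disjoint small sets computed from $\hat H$ has these properties: $\hat\kappa\ge2\theta$ implies $\kappa\ge\theta$, and $\hat\kappa<2\theta$ implies $\kappa\le3\theta$.*

**Proof.** Factor $D=VV'$ block by block, and put $M=V^{-1}H_U(V')^{-1}$, so that $\|M\|\le2$. Let $\zeta=\xi/(16k^2)$, and let $\Xi$ be a matrix of random signs with $h=\lceil8k/\zeta^2\rceil$ columns. Take $\hat M$ to be the symmetric part of $M\Xi\Xi'/h$, and set $\hat H=V\hat MV'$.

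By Hoeffding's inequality, all entries of $\hat M-M$ are at most $\zeta$ in modulus, except with probability $2N^2e^{-k}$. If $v$ has at most $2k$ nonzero entries, then $V'v$ has at most $2k^2$. Hence
$$|v'(\hat H-H_U)v|\le2k^2\zeta\,v'Dv\le\xi\,v'H_Uv.$$

For two disjoint small sets, normalize by their true diagonal blocks. The errors in the diagonal blocks then have norm at most $\xi$. The error in the off-diagonal block has Frobenius norm at most $2\xi\sqrt k\le\theta/5$. So
$$(1-\xi)\hat\kappa-\theta/5\le\kappa\le(1+\xi)\hat\kappa+\theta/5.\qquad\square$$

**Grouping a batch at level $j$.** Start with $S=X$ and $D=\mu_0I$. For $i=0,\dots,j$, do the following in model $i$. Each probe applies Lemma 9 with the relevant principal submatrix of $D$.

1. Cut $S$ into $\lceil|S|/(m+1)\rceil$ pieces of at most $m+1$ points, and probe each piece. Call $x$ *active* if $\hat H_{xx}\ge(1+\theta^2)\mu_i$. Each inactive point forms a block by itself.
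2. Probe the set of active points. Starting from singletons, merge pairs of active blocks with $\hat\kappa\ge2\theta$ until none remain. If a merger produces more than $k$ points, delete these points from $S$ permanently.
3. Replace $D$ by $\mathrm{diag}(\hat H_T)$, taken over the resulting blocks $T$.

For the final $S$ and $D$, put $Y=\Psi_S'D^{-1}\Psi_S$. Here and below, an algorithm stops and returns the zero predictor if it needs more than $N$ inputs, or if a block that it must invert is not positive definite.

**Lemma 10** *Fix a chain and let $j<k$. There is an event $\mathcal G$, whose complement has negligible probability, on which grouping costs $\tilde O(n(1+m+d(X)))$ and*
$$D\succeq\tfrac12\sigma^2I,\qquad Y\preceq2A_j,\qquad\mathrm{Tr}\,[A_j^{-1}Y]\le2d(X).$$
*Moreover,*
$$\pm L\big(\mathbb E[Y1_{\mathcal G}]-W_j\big)\preceq11\epsilon A_j.$$

**Proof.** Let $\mathcal G$ be the event that $|X|\le N$, that $\mathrm{Tr}\,K_X\le\mu_0$, that the conclusion of Lemma 6 holds in each model, and that every probe is accurate. The trace condition fails with probability at most $2n\rho2^{-k}$.

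*The hypothesis of Lemma 9 is maintained.* Initially $D\preceq H_X\preceq2D$. Suppose that the probes in model $i$ are accurate. Since $\mathrm{Tr}\,P_{\{x\}}=1-\mu_i/H_{xx}$, this trace is at least $\theta^2/2$ for an active point and at most $2\theta^2$ for an inactive one. So an inactive point has coupling at most $\sqrt2\,\theta$ with any set.

Together with Lemma 9, this shows that the blocks are disjoint small clusters with couplings at most $3\theta$. Lemma 6 covers all such families, regardless of earlier deletions. It gives $D/2\preceq H_S\preceq2D$ after step 3. By (8), the matrix $H_S$ of the next model lies between $H_S/4$ and $H_S$. So Lemma 9 applies again, and by induction the complement of $\mathcal G$ has negligible probability. At the end $D\succeq H_S/2$ and hence $Y\preceq2J_S$, which gives the three stated bounds.

*Cost.* Before step 1 we have $H_S\preceq2D\preceq2k\,\mathrm{diag}(D_{xx})\preceq16k\,\mathrm{diag}(H_{xx})$. Hence $\sum_xP_{\{x\}}\preceq16kP_S$, and there are at most $32k\theta^{-2}d(X)$ active points. Merging needs a number of couplings quadratic in the number of active points, each at cost $\tilde O(1)$. The cost bound follows from Lemma 9 and $m,|X|\le N=\tilde O(n)$.

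*The mean.* On $\mathcal G$ we have $Y\preceq(1-\xi)^{-1}\sum_T J_T$, a sum over distinct small clusters of model $j$. With (8), this gives the upper bound.

For the lower bound, call a small cluster of model $j$ *protected* if it is isolated in each of the models $0,\dots,j$. Protected clusters are disjoint. By Lemma 5(b), a union bound and (5),
$$\mathbb E\sum_{T\text{ protected}}J_T\succeq(1-\epsilon)W_j.$$
On $\mathcal G$, Lemma 5(a) shows that no merger ever joins a point of a protected $T$ to a point outside $T$. So no point of $T$ is deleted, and $T$ is a union of final blocks. By (4),
$$Y\succeq\frac{1-3\epsilon}{1+\xi}\sum_{T\text{ protected}}J_T\quad\text{on }\mathcal G.$$
The sum is always at most $|X|A_j$. Therefore
$$\mathbb E[Y1_{\mathcal G}]\succeq(1-5\epsilon)W_j-\mathbb E[|X|1_{\mathcal G^c}]\,A_j.$$
By Cauchy–Schwarz the last expectation is negligible, and in particular below $\epsilon/L$. Now use $LW_j\preceq2A_j$. □

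A *round at level $j$* groups $B$ fresh batches and assigns to each final block $T$ the noise covariance $(B/L)\hat H_T$. These blocks contribute the precision $\Delta_j=(L/B)\sum_bY_b$.

After normalization by $A_j^{-1/2}$ on both sides, the terms $(L/B)Y_b1_{\mathcal G_b}$ are bounded by $2\epsilon^2/k$, and their total mean is at most $3I$. Lemma 4 with $a=\epsilon$ bounds the deviation from the mean by $5\epsilon$. So, except with negligible probability,
$$\pm(\Delta_j-LW_j)\preceq16\epsilon A_j.\tag{9}$$

**Preprocessing.** For $j=0,\dots,k-1$, run a round at level $j$ on unlabelled inputs. Keep each block independently with probability
$$\pi_T=\min\{1,\ \mathrm{Tr}\,[\hat H_T^{-1}\Psi_TA_j^{-1}\Psi_T']\}.$$
Append each kept block to $Z_j$, and append $\pi_T(B/L)\hat H_T$ to $R_j$ as a diagonal block. This defines $A_{j+1}$. Store the chain, the centres $Z=Z_k$, and the pseudoinverse
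$$F=(K_Z+K_ZR_k^{-1}K_Z)^+.$$

**Theorem 11** *The preprocessing costs $\tilde O(n^3)$, and $m=|Z|$ satisfies $\mathbb E\,m\le6k^2Bd_n+1$. Except with negligible probability it produces a chain $(A_j,\mu_j)_{j\le k}$ with*
$$\pm(A_{j+1}-A_j-LW_j)\preceq21\epsilon A_j\qquad(j<k).\tag{10}$$

**Proof.** Put $\bar A_j=A_j+LW_j$ and $r_j=2e^{50\epsilon j}$, so that $2\le r_j\le3$. We show by induction that $\bar A_j\preceq r_jA_j$. This implies the last condition in (8).

In model $0$, a point in a cluster of size at least two satisfies $\theta^2\le\mathrm{Tr}\,P_{\{x\}}\le C(x,x)/\mu_0$. The number of points of a batch with $C(x,x)\ge\theta^2\mu_0$ is Poisson, with mean at most $2n\rho2^{-k}\theta^{-2}\le1$. So a given point lies on average in at most $\mathbb E\,2^{\mathrm{Poisson}(1)}=e$ clusters. Since $J_T\preceq\mu_0^{-1}\Psi_T'\Psi_T$, formula (5) gives $\mathrm{Tr}\,W_0\le2en\rho2^{-k}\le1/L$. This is the case $j=0$.

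Assume we have a chain up to level $j$ with $\bar A_j\preceq r_jA_j$. Then (9) holds except with negligible probability. Given the blocks, $A_{j+1}-A_j$ is a sum of independent positive terms with total mean $\Delta_j\preceq3A_j$. Each normalized term is at most $2L/B\le2\epsilon^2/k$. Lemma 4 adds an error of $5\epsilon$, which proves (10). It follows that
$$(1-21\epsilon)\bar A_j\preceq A_{j+1}\preceq rA_j,\qquad r=(1+21\epsilon)r_j\in[2,4].$$
Also $A_{j+1}\succeq A_j$ and $\mu_{j+1}=\mu_j/2$. Lemma 8 therefore gives
$$\bar A_{j+1}\preceq\frac{r}{(1-\epsilon)^2}\,\bar A_j\preceq\frac{(1+21\epsilon)\,r_j}{(1-\epsilon)^2(1-21\epsilon)}\,A_{j+1}\preceq r_{j+1}A_{j+1}.$$
This completes the induction.

By Lemma 10, a successfully grouped batch contributes on average at most $2k\,d(X)$ centres. There are $kB$ batches and $\mathbb E\,d(X)\le3d_n$. Failures contribute less than one to $\mathbb E\,m$, because $m\le N$. Finally, the whole computation consists of $\tilde O(1)$ groupings and $\tilde O(1)$ dense operations on matrices of order at most $N$. □

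## 5 The finite-dimensional predictor

Given $N$ labelled examples, draw $kB$ batch sizes and fill the batches in order. Using the stored chain, run one round at each level $j=0,\dots,k-1$, and keep all the final blocks. Let $\Sigma$ be the block-diagonal matrix of their noise covariances. Deleted and unused examples are ignored. Then run (1). The only matrices factorized for the new data have order at most $2k$.

**Theorem 12** *Let $C$, $p$, $\sigma^2>0$ and $\rho$ be as in Section 2, let $n\ge1$ and $\delta,\eta\in(0,1]$, and let*
$$N=O\Big(n\,\delta^{-5}\log^{11}\frac{2n\rho}{\delta\eta}\Big)$$
*be given by (2).*

*(a) The preprocessing uses at most $N$ unlabelled inputs and $\tilde O(n^3)$ operations. It returns $m$ basis functions, with $\mathbb E\,m=\tilde O(1+d_n)$.*

*(b) For each independent data set of $N$ examples, the blocked predictor $s$ is computed in $\tilde O(n(1+d_n))$ operations on average, and always in $\tilde O(n^2)$.*

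*(c) With probability at least $1-\eta$ over the inputs and random choices of both stages,*
$$\mathcal E_s(x)\le(1+\delta)\,v_n(x)\qquad\text{for all }x.$$

**Proof.** Part (a) is contained in Theorem 11. For (b), a grouping always costs $\tilde O(N^2)$, and a step of (1) costs $\tilde O(N(1+m))$. The average bound follows from Lemma 10 and (a), since the failure events have negligible probability.

For (c), suppose that the preprocessing succeeds and that (9) and the events of Lemma 10 hold in all the new rounds. The total size of the batches is Poisson with mean $N/2$, so the examples run out only with negligible probability. All the excluded events together have probability below $\eta$.

Let $\Psi$ belong to the examples in use, and put $A=I+\Psi'\Sigma^{-1}\Psi=I+\sum_j\Delta_j$. Summing (9) and (10) gives $\pm(A-A_k)\preceq37\epsilon kA_k$. Thus
$$A_k^{-1/2}AA_k^{-1/2}=I+V,\qquad\|V\|\le\beta:=\delta/10.\tag{11}$$

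The predictor is linear in $t$, and $\Sigma\succeq\sigma^2I$ because $B/L\ge2$. Its error can therefore only increase if the noise really has covariance $\Sigma$, so we assume that it does. Then $\hat w=A^{-1}\Psi'\Sigma^{-1}t$ is the posterior mean of $w$. It has covariance $I-A^{-1}$, and is independent of $w-\hat w$, which has covariance $A^{-1}$.

Let $\Pi$ be the orthogonal projection onto the span of the $\psi(z)$, $z\in Z$. It commutes with $A_k$, and $A_k-I\preceq4^k\Pi$ by (8). Since $F=(\Psi_ZA_k\Psi_Z')^+$, we have $\Psi_Z'F\Psi_Z=A_k^{-1}\Pi$. In terms of $w_i=\Psi_Z'\alpha_i$, iteration (1) reads
$$w_{i+1}=w_i+A_k^{-1}\Pi A(\hat w-w_i),\qquad w_0=0.$$
Hence
$$A_k^{1/2}(\hat w-w_k)=M^kA_k^{1/2}\hat w,\qquad M=I-\Pi-\Pi V.$$

The operator $M$ maps the range of $\Pi$ into itself with norm at most $\beta$, so $\|M^k\Pi\|\le\beta^k$. Moreover $M^{i+1}=I-\Pi-\Pi VM^i$, so $\|M^i\|\le2$ for all $i$. By (11), the covariance of $A_k^{1/2}\hat w$ is
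$$A_k-(I+V)^{-1}\preceq4^k\Pi+\beta I.$$
So the covariance of $A_k^{1/2}(w-w_k)$ is at most
$$\big[(1-\beta)^{-1}+(4\beta^2)^k+4\beta\big]I\preceq(1+7\beta)I.$$

The model $(A_k,\sigma^2)$ is quiet, and Theorem 7(b) gives
$$\mathrm{Cov}(w-w_k)\preceq(1+7\beta)A_k^{-1}\preceq\frac{1+7\beta}{1-\epsilon}\,\bar G_n\preceq(1+\delta)\,\bar G_n.\tag{12}$$
Evaluate this inequality at $\psi(x)$. □

**Corollary 13** *Take $\eta=[\delta/(16(1+n\rho))]^2$ in Theorem 12, and truncate $s(x)$ to $[-\tau,\tau]$, where $\tau^2=C(x,x)/\sqrt\eta$. The resulting predictor satisfies $\mathbb E\,\mathcal E_s(x)\le(1+2\delta)v_n(x)$ for all $x$. In particular,*
$$E^g_s(N)-\sigma^2\le(1+2\delta)\big(E^g_{\hat f}(n)-\sigma^2\big).$$

**Proof.** We may assume $C(x,x)>0$. If $|f(x)|\le\tau$, truncation does not increase the squared error and leaves it at most $4\tau^2$. Otherwise the squared error is at most $4f(x)^4/\tau^2$. So the failure event and the event $|f(x)|>\tau$ together contribute at most
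$$4\eta\tau^2+12\,C(x,x)^2/\tau^2=16\sqrt\eta\,C(x,x).$$
Convexity of the inverse gives $\bar G_n\succeq(1+n\rho)^{-1}I$, and hence $C(x,x)\le(1+n\rho)v_n(x)$. □

**Remark.** Inequality (12) is an operator bound. It therefore also covers integrals of $f$, mean-square derivatives, and test points outside the support of $p$. Its second term supplies valid error bars that can be computed from the preprocessing alone.

## 6 Examples

We now examine the roles of the blocks, the extra data and the preprocessing.

**Proposition 14** *Fix $b>0$. Let $n$ be large, $n\le N\le n\log^bn$, and $q=\lfloor\log n/((2b+4)\log\log n)\rfloor$. There is a problem with $\rho\le2N^2$, and an input $x_0$ with $v_n(x_0)=O(n^{-1/2})$, for which the following holds.*

*Let $\Sigma$ be any positive definite noise covariance for some or all of $N$ examples, chosen from their inputs and block diagonal with blocks smaller than $q$. Put $A=I+\Psi'\Sigma^{-1}\Psi$. Suppose that, for a fixed operator $A_*$, the event $A_*/2\preceq A\preceq2A_*$ has probability at least $1/2$. Then on this event the GP predictor computed with $\Sigma$ has error at least $1/4$ at $x_0$.*

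**Proof.** Let the training inputs $(a,i)$ be uniform on $\{1,\dots,10N\}\times\{1,\dots,q\}$, and let $x_0$ be a further point. Take $\sigma^2=1$ and
$$f(x_0)=u,\qquad f(a,i)=u+N\Big(g_{ai}-\frac1q\sum_jg_{aj}\Big),$$
where $u$ and the $g_{ai}$ are the coordinates of $w$. If all $q$ inputs of a group $a$ are observed, the average of their labels is $u$ plus noise of variance $1/q$.

With $n$ examples, a given group is complete with probability at least $\frac12(n/(10Nq))^q\ge\frac12n^{-1/2}$. The number $\chi$ of complete groups thus has mean at least $5\sqrt n$. Its variance is at most its mean, because multinomial counts are negatively associated. Chebyshev's inequality gives $v_n(x_0)\le\mathbb E(1+\chi)^{-1}=O(n^{-1/2})$.

With $N$ examples, a given group is unobserved with probability at least $9/10$, and then $A$ is the identity on its coordinates. This event intersects the event in the statement. So $\langle v,A_*v\rangle\le2\|v\|^2$ for every $v$ supported on one group, and $\langle v,Av\rangle\le4\|v\|^2$ on the event in the statement.

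A block $T$ misses some index $i_a$ in each group $a$ that it meets. Let $v$ have the entry $-q/N$ at these coordinates $(a,i_a)$, and zeros elsewhere. Then $\Psi_Tv=\mathbf 1$, and the triangle inequality gives
$$\mathbf 1'\Sigma_T^{-1}\mathbf 1\le\langle v,Av\rangle\le(2q^2/N)^2.$$
Summing over the blocks, $A_{uu}\le1+4q^4/N\le2$. The part of the prediction error that is due to $w$ is $(A^{-1}w)_u$. Its variance is $(A^{-2})_{uu}\ge A_{uu}^{-2}\ge1/4$. □

**Extra data.** No method can satisfy Theorem 12(c) with $N=O(n)$. Take $C(x,y)=\delta_{xy}$ on $\lfloor n/2\rfloor$ equally likely inputs, with $\sigma^2=1/10$. Then $v_n\le e^{-2}+1/11<1/4$. If $N=o(n\log n)$, then with probability tending to one some input is never observed, and every predictor has error at least $1$ there. This argument does not apply to the averaged statement of Corollary 13.

**Preprocessing.** Let $C$ be any positive definite matrix of polynomially bounded condition number, let $p$ be uniform on its indices, and let $\sigma^2$ be polynomially small. Take $n$ larger than the order of $C$ by a logarithmic factor, so that $v_n$ is polynomially small. A linear predictor $\sum_z\alpha_zC(\cdot,z)$ satisfying Theorem 12(c), given the entries of a vector $y$ as labels, then solves $C\alpha=y$ to inverse polynomial accuracy. Removing the preprocessing would thus give a nearly quadratic solver for all such systems in real arithmetic. We know of none.

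## 7 Discussion

Ferrari Trecate et al. (1999) ended by proposing a comparison between finite-dimensional models and the iterative methods of Gibbs and MacKay (1997). Theorem 12 combines the two. A fixed basis and a fixed preconditioner handle the part of the problem that is common to all data sets. Up to a polylogarithmic change in sample size, what is particular to one data set is confined to blocks of logarithmic size. The cost per data set is then, up to logarithms, the number of examples times the effective dimension.

The gain is amortized. It applies when many data sets share a prior and an input law, or when computation can be done before the data arrive. This is also the setting of networks trained in advance to imitate Bayesian prediction (Müller et al., 2022), for which constructions based on Richardson iteration have recently been given (Yan et al., 2026). For a single data set with no advance computation, we obtain no improvement.

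The theorem compares $N$ examples with $n$, and does not reproduce the exact predictor on the same data. The constants and powers of the logarithm are far too large for practical use, and we have not analysed rounding errors. The main open question is whether the averaged guarantee of Corollary 13 can be reached at nearly quadratic cost with only $(1+\delta)n$ examples.
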